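# A Short Proof of the Continuous Approximation for Asynchronous Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous stochastic gradient descent (ASGD) updates its parameter with stale gradients. He, Meng, Chen, Ma and Liu modeled it by a stochastic differential delay equation (SDDE) and bounded the distance between the algorithm and the equation. Their argument uses a strong convergence theorem for the Euler–Maruyama scheme and a recurrence with memory. We give a direct proof that needs neither. The step function through the iterates satisfies the integral form of the SDDE, apart from its martingale term and one unfinished step, so the inequalities of Gronwall and Doob suffice. For $K$ iterations and mini-batch size $b$, the error is $O(1/K+1/\sqrt{bK})$, uniformly along the path and independently of the delays. This implies the original bounds for both random and constant delays. We also give a short proof of their convergence rate for strongly convex losses and remove its logarithmic factor.

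## 1 Introduction

ASGD lets several workers minimize an empirical risk
$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
without waiting for each other. The gradient applied at iteration $k$ was computed on a mini-batch $M_k$ of size $b$, at a parameter that is by then $l_k$ iterations old:
$$x_{k+1}=x_k-\eta\, g_{M_k}(x_{k-l_k}),\qquad g_{M_k}=\frac1b\sum_{i\in M_k}\nabla f_i. \tag{1}$$
Discrete analyses of such updates include [Agarwal and Duchi, 2011; Recht et al., 2011].

The continuous view replaces the iterates by the solution $X$ of a differential equation. For ASGD, [He et al., 2018] proposed an SDDE and justified it by the following result, their Theorem 3.2, which we take as the main theorem. Suppose that $\nabla F$ is $L$-Lipschitz, $l_k\le l$, $\eta=1/K$ and $\eta L(l+1)\le1$. Then, with $t_k=k\eta$,
$$\mathbb E\|X(t_K)-x_K\|\le C_1\Big(\frac1{\sqrt K}+\frac{l}{K^{3/2}}\Big)+C_2\frac{e^{L(l+1)}}{\sqrt b\,(l+1)}. \tag{2}$$
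Their proof places a Gaussian Euler–Maruyama sequence between $X$ and $x_k$. One gap is bounded by a theorem quoted from [Mao, 2007], and the other by solving a recurrence with $l+1$ memory terms. For constant delays, their Theorem 3.4 improves the last term to $C_4e^L/\sqrt b$ through a second recurrence over blocks of iterations.

We know of no other proof of (2). The later SDDE framework of [Yu et al., 2024] refers back to [He et al., 2018] for its approximation error. In [An et al., 2018], geometric delays lead to a different equation, which is compared with ASGD by one-step estimates. For SGD without delay, [Fontaine et al., 2021] obtain finer strong bounds by constructing a coupling of the two noises.

In this paper, we first prove (2) by subtracting two integral equations. The argument uses no auxiliary Gaussian sequence, no convergence theorem for numerical schemes and no recurrence, and it treats all delays at once. Second, we prove the strongly convex rate of [He et al., 2018, Theorem 4.2] with a different energy function.

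The technique is classical. Interpolating the iterates, summing the noise before taking norms, and applying Gronwall's inequality is the ODE method of stochastic approximation [Benaïm, 1999; Borkar, 2008]. It is combined with Doob's inequality in [Darling and Norris, 2008], and [Wang, 2017] compares an SDE with gradient flow in the same way. Passing to a running supremum is standard for delay equations [Mao, 2007]. Our contribution is to observe that these devices compare ASGD directly with its SDDE, because the delay commutes exactly with step interpolation.

## 2 Background

This section fixes the model and lists the standard facts that we use.

### 2.1 Settings of ASGD

Let $\nabla F$ be $L$-Lipschitz with $L>0$. Let $x_0$ be deterministic, and put $G=\|\nabla F(x_0)\|$. The delays $l_k\in\{0,\dots,l\}$ may be random. The batch $M_k$ consists of $b$ independent uniform indices, drawn independently of $(M_0,\dots,M_{k-1},l_0,\dots,l_k)$.

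Write $\Sigma(x)$ for the covariance of $\nabla f_i(x)$ under a uniform index $i$. The sampling errors
$$\zeta_k=\nabla F(x_{k-l_k})-g_{M_k}(x_{k-l_k})$$
are martingale differences, and $\mathbb E\|\zeta_k\|^2=\mathbb E\operatorname{tr}\Sigma(x_{k-l_k})/b$.

### 2.2 The Delay Equation

Let $\eta=1/K$, $\tau=l\eta$ and $\sigma\sigma^T=\Sigma/b$. For $t\in[t_k,t_{k+1})$, the delayed time is $r(t)=t-l_k\eta$. In integral form, the SDDE of [He et al., 2018] is
$$X(t)=x_0-\int_0^t\nabla F(X(r(s)))\,ds+W(t),\qquad W(t)=\sqrt\eta\int_0^t\sigma(X(r(s)))\,dB(s). \tag{3}$$
We let $X$ be any continuous solution on $[0,1]$, with $X$ and $r$ adapted to a filtration for which $B$ is a Brownian motion. No particular coupling of $B$ with the batches is required.

In (2), the delays satisfy $l_k\le k$. To allow a constant delay from the first iteration as well, we set $x_j=x_0$ for $j<0$ and $X(t)=x_0$ for $t<0$.

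The constant $C_2$ in (2) is built from a bound on $\operatorname{tr}\Sigma$ along the paths. We make such a bound explicit by letting $\Phi\ge0$ satisfy
$$\mathbb E\operatorname{tr}\Sigma(x_{k-l_k})\le\Phi^2,\qquad \mathbb E\operatorname{tr}\Sigma(X(r(t)))\le\Phi^2\qquad(0\le k<K,\ 0\le t<1). \tag{4}$$
If the noise is bounded, as assumed in [He et al., 2018, Section 4.1], take $\Phi^2=\sup\operatorname{tr}\Sigma$. Proposition 3.4 shows that the usual linear growth condition on $\sigma$ also suffices.

Besides the Itô isometry and, in Section 4, Itô's formula, we use two textbook inequalities.

- **Gronwall.** If $U\ge0$ is bounded and measurable on $[0,1]$, $c\ge0$, and $U(t)\le a+c\int_0^tU(s)\,ds$ for all $t$, then $U(t)\le ae^{ct}$.
- **Doob.** A right-continuous square-integrable martingale $Q$ in $\mathbb R^d$ satisfies $\mathbb E\sup_{s\le t}\|Q(s)\|^2\le4\,\mathbb E\|Q(t)\|^2$.

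## 3 Continuous Approximation of ASGD

We first write the algorithm in the form (3), and then bound the difference.

### 3.1 ASGD as an Integral Equation

For $k=\lfloor t/\eta\rfloor$, define
$$Y(t)=x_k,\qquad N(t)=\eta\sum_{0\le j<k}\zeta_j .$$
A delay is a whole number of steps, so $Y(r(s))=x_{j-l_j}$ for every $s\in[t_j,t_{j+1})$. Summing (1) therefore gives, for $0\le t\le1$, the exact identity
$$Y(t)=x_0-\int_0^{t_k}\nabla F(Y(r(s)))\,ds+N(t). \tag{5}$$
From here on, the only property of the delay that we need is $-\tau\le r(s)\le s$.

**Proposition 3.1.** *Let $u\ge0$ be a bounded Borel function on $[-\tau,1]$. Suppose that $u\le a$ on $[-\tau,0]$ and that $u(t)\le a+L\int_0^tu(r(s))\,ds$ on $[0,1]$. Then $u\le ae^L$.*

*Proof.* The function $U(t)=\sup_{s\le t}u(s)$ satisfies $u(r(s))\le U(s)$. Hence $U(t)\le a+L\int_0^tU(s)\,ds$, and Gronwall's inequality applies. $\square$

### 3.2 Approximation Error

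**Theorem 3.2.** *Under (4), for every $K$, $b$ and delay bound $l$,*
$$\mathbb E\max_{0\le k\le K}\|X(t_k)-x_k\|\le\frac{e^{2L}(G+2L\Phi)}{K}+\frac{4\Phi e^L}{\sqrt{bK}}.$$

*Proof.* Let $N^*$ and $W^*$ be the suprema of $\|N\|$ and $\|W\|$ on $[0,1]$. By orthogonality of martingale differences and the Itô isometry, both $\mathbb E\|N(1)\|^2$ and $\mathbb E\|W(1)\|^2$ are at most $\Phi^2/(bK)$. Doob's inequality gives
$$\mathbb EN^*,\ \mathbb EW^*\le\frac{2\Phi}{\sqrt{bK}}. \tag{6}$$

Now fix a sample path. On it, $X$ and $Y$ are bounded. Since $\|\nabla F(y)\|\le G+L\|y-x_0\|$, identity (5) yields
$$\|\nabla F(Y(t))\|\le G+LN^*+L\int_0^t\|\nabla F(Y(r(s)))\|\,ds .$$
Thus $\|\nabla F(Y)\|\le e^L(G+LN^*)$ by Proposition 3.1.

Extending the integral in (5) from $t_k$ to $t$ therefore changes it by at most $\eta e^L(G+LN^*)$. Subtracting (5) from (3), we get
$$\|X(t)-Y(t)\|\le W^*+N^*+\eta e^L(G+LN^*)+L\int_0^t\|X(r(s))-Y(r(s))\|\,ds .$$
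By Proposition 3.1 again,
$$\sup_{t\le1}\|X(t)-Y(t)\|\le e^L(W^*+N^*)+\eta e^{2L}(G+LN^*).$$
Take expectations and use (6). $\square$

The original bounds follow at once.

**Corollary 3.3.** *Inequality (2) holds with $C_1=e^{2L}(G+2L\Phi)$ and $C_2=4\Phi\max(1,1/L)$. It also holds with its last term replaced by $4\Phi e^L/\sqrt b$. Neither bound requires a condition on $\eta L(l+1)$.*

*Proof.* Use $1/K\le1/\sqrt K\le1$ and $e^{Ll}\ge1+Ll\ge\min(1,L)(l+1)$. $\square$

This proves Theorem 3.2, Corollary 3.3 and Theorem 3.4 of [He et al., 2018]. For unbounded noise, as in linear regression, the following standard moment bound supplies a value of $\Phi$ that does not depend on $K$, $b$ or the delays. It applies whenever $\sigma$ has linear growth, and in particular when $\sigma$ is Lipschitz.

**Proposition 3.4.** *If $\|\nabla F(x)\|^2+4\operatorname{tr}\Sigma(x)\le c\,(1+\|x-x_0\|^2)$ for all $x$, then (4) holds with $\Phi^2=ce^{2c}/4$.*

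*Proof.* Let $Z$ be either $Y$, which takes finitely many values, or $X$ stopped when $\|X-x_0\|$ first reaches a level $\rho$. Then $S(t)=1+\mathbb E\sup_{s\le t}\|Z(s)-x_0\|^2$ is bounded. In (5) or the stopped form of (3), apply Cauchy–Schwarz to the drift and Doob's inequality to the martingale. Since $t\le1$ and $\eta/b\le1$,
$$S(t)\le1+2\int_0^t\mathbb E\big[\|\nabla F(Z(r(s)))\|^2+4\operatorname{tr}\Sigma(Z(r(s)))\big]ds\le1+2c\int_0^tS(s)\,ds .$$
Hence $S(1)\le e^{2c}$. Let $\rho\to\infty$ by monotone convergence, and use $\operatorname{tr}\Sigma(x)\le\frac c4(1+\|x-x_0\|^2)$. $\square$

**Discussion.**

(1) Both orders in Theorem 3.2 are attained. For $F(x)=x^2/2$ without noise or delay, the final error is $|x_0|\,|e^{-1}-(1-1/K)^K|\sim|x_0|/(2eK)$. For the two losses $f_{1,2}(x)=\pm\Phi x$, with $B$ independent of the batches, $X(1)-x_0$ is a centered Gaussian of variance $\Phi^2/(bK)$ and $\mathbb E[x_K\mid B]=x_0$. By Jensen's inequality, the error is at least $\Phi\sqrt{2/(\pi bK)}$.

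(2) Both processes may start from a deterministic continuous history $\xi$ on $[-\tau,0]$, with $x_j=\xi(t_j)$. The proof of Theorem 3.2 then works with $G=\sup\|\nabla F(\xi)\|$ and adds $e^L\sup_{|s-s'|\le\eta}\|\xi(s)-\xi(s')\|$ to the bound.

(3) The proof never uses the fact that the two noises have matching covariances. Each is small by itself, which is why no central limit theorem is needed. In particular, the bound also holds for the delay equation with $\sigma=0$. Without delay, the corresponding remark appears in [Fontaine et al., 2021].

## 4 Convergence Analysis: A Quadratically Weighted Energy

This section is independent of Section 3. Let $F$ also be $\mu$-strongly convex, with minimizer $x^*$. For the learning rate $1/(\mu k)$ and time step $\delta$, the SDDE of [He et al., 2018] is
$$dX(t)=-\frac1{\mu t}\nabla F(X(r(t)))\,dt+\frac{\sqrt\delta}{\mu t}\sigma(X(r(t)))\,dB(t). \tag{7}$$
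We need (7) only for $t\ge1$, and we allow any progressively measurable $r(t)\in[t-\tau,t]$.

Their Theorem 4.2 assumes that the path is confined. The assumption is written as $X(t)\in d(x_0,D)$ and is used to bound $\langle\nabla F(X(r(t))),X(t)-x^*\rangle$ by $LD^2$. We accordingly read it as $\|X(t)-x^*\|\le D$.

Their energy weights the squared distance by $t-1$. We use $t^2$, whose growth is exactly offset by strong convexity. Quadratic weights are familiar for sequential SGD [Lacoste-Julien et al., 2012].

**Theorem 4.1.** *Let $X$ solve (7). Assume that $\|X(t)-x^*\|\le D$ for $t\ge1-\tau$, where $D>0$, and that $\mathbb E\operatorname{tr}(\sigma\sigma^T)(X(r(t)))\le v^2$ for $t\ge1$. Put*
$$p=\frac{LD\sqrt\tau}{\mu},\qquad q=\frac{v\sqrt\delta}{\mu},\qquad R=2D^2+8p^2+4q^2 .$$
*Then $m(t):=\mathbb E\|X(t)-x^*\|^2\le R/t$ for all $t\ge1$.*

*Proof.* Let $T=R/D^2$. For $t\le T$, the claim follows from $m\le D^2$. Since $L\ge\mu$, we have $T\ge2+8\tau$. So for $t\ge T$ we have $t-\tau\ge\max(1,7t/8)$.

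Fix such a $t$. On $[t-\tau,t]$, the drift has norm at most $LD/(\mu(t-\tau))$. Let $Q$ be the martingale part of (7) started at time $t-\tau$. Then $\mathbb E\|Q(t)\|^2\le q^2\tau/(t-\tau)^2$. Bounding $\|Q(t)-Q(r(t))\|$ by $\|Q(t)\|+\sup_{s\le t}\|Q(s)\|$ and applying Doob's inequality, we get
$$\mathbb E\|X(t)-X(r(t))\|\le\frac{\sqrt\tau\,(p+3q)}{t-\tau}.$$
Strong convexity and the Lipschitz condition give
$$\langle\nabla F(X(r(t))),X(t)-x^*\rangle\ge\mu\|X(t)-x^*\|^2-LD\|X(t)-X(r(t))\| .$$

Apply Itô's formula to $t^2\|X(t)-x^*\|^2$. The stochastic integral is square-integrable by the assumptions, so for almost every $t\ge T$,
$$\begin{aligned}
(t^2m)'&\le2tm-\frac{2t}{\mu}\mathbb E\langle\nabla F(X(r(t))),X(t)-x^*\rangle+q^2\\
&\le\frac{16}{7}\,p(p+3q)+q^2\le\frac{52p^2+23q^2}{7}\le R,
\end{aligned}$$
where we used $3pq\le\frac94p^2+q^2$. Integrating gives $t^2m(t)\le T^2D^2+R(t-T)=Rt$. $\square$

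This recovers Theorem 4.2 of [He et al., 2018] with its constant, at every time. The case $\tau=0$ is their Corollary 4.3.

**Corollary 4.2.** *Under the same assumptions, let $H\ge v^2+2\mu LD^2$. For every $t>1$,*
$$\mathbb E\|X(t)-x^*\|^2\le\frac{(\delta+1)(H+2L^2D^2\tau)\ln t}{(t-1)\mu^2}.$$

*Proof.* Adding $tm\le R$ and $6m\le6D^2$ gives
$$\frac{t+6}{4}\,m(t)\le2D^2+2p^2+q^2\le\frac{(\delta+1)(H+2L^2D^2\tau)}{\mu^2}.$$
Simpson's rule overestimates the integral of a function whose fourth derivative is positive. Together with $4\sqrt t\le8+t/2$, this gives
$$\frac{t-1}{\ln t}=\int_0^1t^s\,ds\le\frac{1+4\sqrt t+t}{6}\le\frac{t+6}{4}.$$
The two displays prove the claim. $\square$

## 5 Conclusions

Once ASGD is written as the integral equation (5), its distance from the SDDE follows from one martingale estimate and two uses of Gronwall's inequality. This gives the approximation theorems of [He et al., 2018] with explicit constants and no dependence on the delay. A quadratic weight gives their strongly convex rate without the logarithm.

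As in their work, the approximation concerns a fixed time horizon, and the convergence rate concerns the SDDE under a confinement assumption. We have not revisited their moment estimate for the linear regression example.
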